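# Minimal time for motion planning of a tapered moving cantilever Euler-Bernoulli beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Euler-Bernoulli beam steered by translating its cantilever joint. If its coefficients are smooth and strictly positive and it carries a tip-mass, flatness yields a rest-to-rest transfer in any prescribed time. We ask how far this extends to continuous coefficients that vanish at the tip. With a tip-mass, it extends whenever the tip has finite compliance. Without one, it can fail. For a family of logarithmically corrected parabolic tapers, the minimal transfer time $T_*$ is zero, finite and positive, or infinite, according to the power of the logarithm. In the critical case $T_*$ is given by an arithmetic-geometric mean. In time $T<T_*$ even an approximate transfer is impossible. Replacing the last length $\varepsilon$ of the critical taper by a light tip-mass gives a beam to which flatness does apply. As $\varepsilon\to0$, the least distance its joint must travel stays bounded for $T>T_*$ and equals $\varepsilon^{-\kappa(T)+o(1)}$ for $T<T_*$, with an explicit $\kappa(T)>0$.

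## I. Introduction

We study the following model of a moving cantilever beam on $0<x<L$:

$$\rho(x)w_{tt}+(EIw_{xx})_{xx}=0,\tag{1}$$

$$mw_{tt}(0,t)+(EIw_{xx})_x(0,t)=0,\qquad Jw_{xtt}(0,t)=(EIw_{xx})(0,t),\tag{2}$$

$$w(L,t)=f(t),\qquad w_x(L,t)=0.\tag{3}$$

The beam has displacement $w$, mass per unit length $\rho$ and flexural rigidity $EI$. The tip-mass has mass $m$ and moment of inertia $J$. The input $f$ is the position of the joint.

Chatterjee, Batra and Natarajan [7] assume that $m,J>0$ and that $\rho,EI\in C^4[0,L]$ are strictly positive. Building on the generating functions of [14], they transfer the beam between any two states of a set containing the steady-states, in any time $T>0$. In [8] they deduce approximate controllability in any time.

We examine how far these conclusions survive without strict positivity. Throughout, $\rho,EI\in C[0,L]$ are positive on $(0,L]$, $m,J\ge0$, and

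$$\int_0^L\frac{J+x^2M(x)}{EI(x)}\,dx<\infty,\qquad M(x)=m+\int_0^x\rho.\tag{4}$$

When $m+J>0$, (4) is equivalent to $\int_0^L(J+mx^2)/EI\,dx<\infty$, that is, to finite compliance of the tip for the loads in (2).

We call the beam *tapered* if $m=J=0$, $\rho,EI\in C^4(0,L]$, and near $x=0$

$$\rho=\rho_0x^a\xi^b,\qquad EI=\gamma^2x^4\xi^{2\sigma}\rho,\qquad \xi=\xi(x)=\log(L_0/x).\tag{5}$$

Here $\rho_0,\gamma,a>0$, $b\in\mathbb R$, $L_0>L$ and $\sigma>1/2$. The last condition is equivalent to (4). For a homogeneous rectangular beam, (5) means that the thickness is proportional to $x^2\xi^\sigma$. We prove three results.

- If $m+J>0$, rest-to-rest transfer and approximate controllability hold in any time.
- For a tapered beam, both hold for $T>T_*$ and both fail for $T<T_*$, where
$$T_*=\begin{cases}0,&\sigma>1,\\[1mm] \dfrac{2\pi}{\gamma\,\operatorname{agm}(a+1,a+3)},&\sigma=1,\\[2mm] \infty,&1/2<\sigma<1,\end{cases}\tag{6}$$
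and agm is the arithmetic-geometric mean. We do not decide the case $T=T_*$.
- For $\sigma=1$, truncating the taper and adding a light tip-mass gives beams satisfying every assumption of [7]. As the removed piece shrinks, their transfer cost stays bounded for $T>T_*$. We find the exact exponent of its blow-up for $T<T_*$.

The closest results we know for degenerate beams are those of Camasta and Fragnelli [5], [6], who obtain boundary controllability in sufficiently large time for degeneracies of order less than two. Flatness has been extended to degenerate parabolic equations in [2], [16], where control is possible in any time. Mironov [15] observed that bending waves never reach the tip of a parabolic wedge. Positive minimal times despite infinite propagation speed are known for Grushin equations [1], [4], and thresholds for uniform cost are known in vanishing viscosity limits [9], [11]. We know of no earlier such example for (1)-(3).

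Our tools are classical. Counting eigenvalues in a logarithmic variable is familiar from work on non-Weyl asymptotics such as [3]. We also use a Rellich-type multiplier, the moment method [10], and standard constructions from entire function theory [12] and potential theory [17].

Section II defines solutions and gives their modal form. Section III estimates the natural frequencies and modes. The main results, Theorems 4.3 and 4.4, are in Section IV, and Section V works out an example. The letters $c,C$ denote positive constants that may change from line to line.

## II. Well-posedness

Let $H$ be the real Hilbert space of triples $[u\ \ u_0\ \ u_1]$ with squared norm $\int_0^L\rho u^2+mu_0^2+Ju_1^2$, components of zero weight being omitted. Its norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We identify a function $u$ with $[u\ \ u(0)\ \ u_x(0)]$. Let

$$V=\Big\{u\in H^2_{\rm loc}(0,L]\ \Big|\ u(L)=u_x(L)=0,\ \|u\|_V^2=\int_0^LEIu_{xx}^2<\infty\Big\}.$$

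Since $u(x)=\int_x^L(y-x)u_{xx}(y)\,dy$, the embedding $V\subset H$ is Hilbert-Schmidt, with squared Hilbert-Schmidt norm at most the integral in (4). It is dense because $V$ contains all smooth functions vanishing near $L$.

The form $\|\cdot\|_V^2$ therefore defines a positive self-adjoint operator $A$ with an orthonormal eigenbasis, $A\phi_n=\omega_n^2\phi_n$, where $0<\omega_1\le\omega_2\le\cdots$ and

$$\sum_n\omega_n^{-2}\le\int_0^L\frac{J+x^2M(x)}{EI(x)}\,dx.\tag{7}$$

Put $\Gamma_n=\langle1,\phi_n\rangle$ and $N(\omega)=\#\{n:\omega_n\le\omega\}$. For $u\in\mathcal D(A)$, Fubini's theorem applied to $\langle Au,v\rangle=\int EIu_{xx}v_{xx}$ shows that the bending moment $\mu=EIu_{xx}$ satisfies

$$\mu(y)=\langle Au,(y-x)_+\rangle,\qquad \mu_x(L)=\langle Au,1\rangle.\tag{8}$$

**Definition 2.1.** An *input* is a real function $f\in C^2[0,T]$. A *solution* of (1)-(3) is a function $w$ such that $w-f\in C([0,T];V)\cap C^1([0,T];H)$ and
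$$\frac{d}{dt}\langle w_t,v\rangle+\int_0^LEIw_{xx}v_{xx}=0\qquad\forall\,v\in V.$$
Its energy is $\mathcal E=\frac12(\|w_t\|^2+\|w-f\|_V^2)$. Its state $[w\ \ w_t]$ lies in $Z=(V\oplus\mathbb R)\times H$, with squared norm $w(L)^2+2\mathcal E$. □

For the beams of [7], [8], this gives the weak solutions of [8] and an equivalent norm. Define
$$\zeta_n=\langle w_t,\phi_n\rangle+i\omega_n\langle w-w(L),\phi_n\rangle.$$
A state is determined by $w(L)$ and $(\zeta_n)$, and $2\mathcal E=\sum|\zeta_n|^2$. Let $Z_0$ be the set of states with finitely many nonzero $\zeta_n$. It is dense in $Z$ and contains the steady-states. A *unit transfer* is an input that takes the beam from rest at $w=0$ to rest at $w=1$.

**Proposition 2.2.** The $\omega_n$ are distinct and every $\Gamma_n$ is nonzero. Each initial state and input with $f(0)=w(L,0)$ determine a unique solution. For the zero initial state,

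$$\zeta_n(T)=-i\omega_n\Gamma_ne^{i\omega_nT/2}F(\omega_n),\qquad F(z)=\int_0^T\dot f(t)e^{-iz(t-T/2)}dt.\tag{9}$$

In particular, an input with $f(0)=0$ is a unit transfer if and only if $F(0)=1$ and $F(\pm\omega_n)=0$ for all $n$.

*Proof.* We use the positivity argument of [13]. Suppose that an eigenfunction $\phi$, with eigenvalue $\omega^2$, satisfies $\langle1,\phi\rangle=0$. Then $\mu_x(L)=0$ by (8). Uniqueness for ODEs gives $\mu(L)\ne0$, say $\mu(L)>0$.

As functions of $L-x$, each of $\phi,-\phi_x,\mu,-\mu_x$ has as its derivative a positive multiple of the next one, cyclically. So all four are positive and increase as $x$ decreases. This contradicts $\mu_x(0+)=m\omega^2\phi(0)\ge0$, where the right side is zero if $m=0$. Hence no eigenfunction is orthogonal to $1$, which proves the first claim.

The function $v=w-f$ solves $\ddot v+Av=-\ddot f\cdot1$, and the spectral theorem gives existence and uniqueness. Testing with $\phi_n$ gives $\dot\zeta_n=i\omega_n\zeta_n-i\omega_n\Gamma_n\dot f$, and (9) follows. ∎

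## III. Spectral estimates

By the min-max principle, imposing $j$ continuous linear constraints on $V$ lowers $N(\omega)$ by at most $j$. *Clamping* at a point means imposing $u=u_x=0$ there. After clamping, the counting functions of the pieces add.

**Proposition 3.1.** If $m+J>0$, then $N(\omega)\le C\sqrt\omega$ for all $\omega>0$.

*Proof.* It suffices to take $\omega\ge1$. By (4), $\int_0^Lx^2/EI<\infty$. If $u$ is clamped at the right end of an interval $I$, then Cauchy-Schwarz gives
$$\int_I\rho u^2\le\Big(\max\rho\cdot|I|^3\int_I\frac1{EI}\Big)\int_IEIu_{xx}^2.$$
On $I_j=[2^{-j-1}L,2^{-j}L]$ we have $\int_{I_j}1/EI\le C4^j$. Divide $I_j$ into at most $2n_j$ intervals, each carrying at most a fraction $1/n_j$ of both its length and this integral. On each of them the bracket is at most $C2^{-j}n_j^{-4}$.

Do this for all $j$ with $2^j\le K\omega^2$, taking $n_j=\lceil K2^{-j/4}\sqrt\omega\rceil$. The remaining interval $I'$ at the tip has length at most $L/(K\omega^2)$. If it is clamped at its right end, then $u^2\le\int_0^Lx^2/EI\cdot\int_{I'}EIu_{xx}^2$ on it.

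Clamp at all division points and impose $mu(0)=Ju_x(0)=0$. For a large fixed $K$, these $O(\sqrt\omega)$ constraints imply $\omega^2\|u\|^2\le\frac12\|u\|_V^2$. ∎

In the rest of this section the beam is tapered. Hardy's inequality $\int rv^2\le C\int rx^2v_x^2$ holds when $v(L)=0$ and $\int_0^xr\le Cxr(x)$. Applying it twice gives, for each real $s$ and all $u\in V$,

$$\int_0^L\xi^sEI\Big(\frac{u^2}{x^4}+\frac{u_x^2}{x^2}\Big)\le C_s\int_0^L\xi^sEIu_{xx}^2.\tag{10}$$

In particular,

$$\int_0^L\rho\,\xi^{2\sigma}(u^2+x^2u_x^2)\le C\|u\|_V^2.\tag{11}$$

For $0<\varepsilon\le L/2$, let $\Sigma_\varepsilon$ be the beam restricted to $[\varepsilon,L]$, with any tip-mass at $x=\varepsilon$ such that

$$0<m_\varepsilon\le\int_0^\varepsilon\rho,\qquad 0<J_\varepsilon\le\varepsilon^2\int_0^\varepsilon\rho.\tag{12}$$

It satisfies all the assumptions of [7]. Denote its counting function by $N_\varepsilon$, and set $N_0=N$ and $\xi(0)=\infty$. Define
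$$\alpha=\frac{a+1}2,\qquad P(k)=\gamma\sqrt{(k^2+\alpha^2)(k^2+(\alpha+1)^2)}.$$

**Proposition 3.2.** Let $1/2<\sigma<2$. Uniformly for $\omega>0$, $0\le\varepsilon\le L/2$ and the tip-masses in (12),

$$N_\varepsilon(\omega)=\frac1{2\pi}\int_{\mathbb R}\min\Big\{\xi(\varepsilon),\Big(\frac{\omega}{P(k)}\Big)^{1/\sigma}\Big\}dk+O\big(\omega^{\frac14+\frac1{2\sigma}}\big).\tag{13}$$

*Proof.* By (7) and (12), $N_\varepsilon(\omega)\le C\omega^2$ uniformly. This settles the case $\omega\le1$.

For $\omega\ge1$ put $l=\omega^{1/(2\sigma)}$, so that the permitted error is $O(l\omega^{1/4})$. Let
$$\varphi(y)=\frac1{2\pi}\big|\{k\in\mathbb R:y^\sigma P(k)\le\omega\}\big|,\qquad y>0.$$
The main term in (13) is $\int_0^{\xi(\varepsilon)}\varphi$. The function $\varphi$ is nonincreasing, is at most $C\sqrt\omega\,y^{-\sigma/2}$, and vanishes for $y\ge C_0l^2$ if $C_0$ is large. Its integral over any interval of length $O(l)$ is $O(l\omega^{1/4})$.

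First consider a cell of length $l'$ in the variable $\xi$, clamped at both ends, with density $x^a$ and rigidity $\gamma^2y^{2\sigma}x^{a+4}$ for a constant $y$. The substitution $u=x^{-\alpha}v(\xi)$ gives
$$\int x^au^2dx=\int v^2d\xi,\qquad\int x^{a+4}u_{xx}^2dx=\int\big|(\partial_\xi+\alpha)(\partial_\xi+\alpha+1)v\big|^2d\xi.$$
With periodic conditions on $v$, the frequencies are $y^\sigma P(k)$ for $k\in2\pi\mathbb Z/l'$. Clamping adds two constraints. So this model cell has $l'\varphi(y)+O(1)$ frequencies up to $\omega$.

Now clamp the actual beam at $x=\varepsilon$ if $\varepsilon>0$, and at $O(l)$ further points that divide it as follows. The constant $C_2$ is large and fixed, and some zones may be empty.

(i) Divide the zone $\xi\le C_2l$ into cells of length one, the last possibly shorter. On a cell starting at $\xi=y$, the Rayleigh quotient is comparable to that of the model cell. Its count is therefore at most $C\sqrt\omega\,y^{-\sigma/2}+C$. These counts sum to $O(l\omega^{1/4})$.

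(ii) Continue with cells of length $l$ until $\xi$ passes $C_0l^2$ or reaches $\xi(\varepsilon)$. Here (5) holds. On a cell starting at $y$, freezing the powers of $\xi$ changes the Rayleigh quotient by a factor $1+O(l/y)$. The count of a full cell thus lies between
$$l\varphi(y+C_1l)-C\quad\text{and}\quad l\varphi(y-C_1l)+C,$$
where $C_1$ depends only on $b,\sigma$ and we take $C_2\ge2C_1+2$. A final shorter cell contributes $O(l\omega^{1/4})$. Since $\varphi$ is monotone, the counts sum to $\int_0^{\xi(\varepsilon)}\varphi+O(l\omega^{1/4})$.

(iii) On the remaining piece, $\xi^{2\sigma}\ge C_0^{2\sigma}\omega^2$. By (11) it has no frequency up to $\omega$ if $C_0$ is large.

The clamping changes the total count by $O(l)$, and (13) follows. ∎

To rule out approximate transfers, we need to know that no mode is almost invisible from the joint.

**Proposition 3.3.** For a tapered beam there is a $c>0$ such that, for all $n$,

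$$|\Gamma_n|\ge c\,\omega_n^{-2},\qquad\omega_{n+1}-\omega_n\ge c\,\omega_{n+1}^{-2}.\tag{14}$$

*Proof.* Let $\lambda\ge1$ and $u\in\mathcal D(A)$, with $\|u\|=1$ and $\|u\|_V^2\le\lambda$. Put $r=(A-\lambda)u$. Writing primes for $x$-derivatives, we have $\mu=EIu''$ and $\mu''=\rho(\lambda u+r)$.

*Step 1: the shear force controls the moment at the joint.* Solve by iteration
$$EI(x)h''(x)=\lambda\int_0^x(x-y)\rho(y)h(y)\,dy,\qquad h(0)=0,\quad h'(0)=1.$$
This gives $h=\sum_k(-\lambda)^kh_k$, where the $h_k$ are the generating functions of [7] with $J=0$. By induction, the $k$th term is nonnegative and convex, with derivative at most $(\lambda\int_0^xy^2M/EI\,dy)^k/k!$. So the series converges in $C^1[0,L]$, and
$$0\le h\le h(L)\le Lh'(L).$$

By (4), $\tilde h=h-h(L)+h'(L)(L-x)$ belongs to $V$. Fubini's theorem gives $\langle Au,\tilde h\rangle=\int EIu''h''=\lambda\langle u,h\rangle$. By (8) this reads $h'(L)\mu(L)=h(L)\mu'(L)-\langle r,h\rangle$. Hence

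$$|\mu(L)|\le L|\mu'(L)|+L\sqrt{M(L)}\,\|r\|.\tag{15}$$

*Step 2: a multiplier identity.* Set
$$\psi=\Big(\frac{EI}{\gamma^2\xi^{2\sigma}\rho}\Big)^{1/4},\qquad\chi=\frac{\sigma\psi}{x\xi},\qquad\beta=\chi-\frac{(\rho\psi)'}{\rho},$$
$$\Theta=\psi(\lambda\rho u^2+EIu''^2-2u'\mu')+(2\psi'-\beta)u'\mu+\beta u\mu'-\beta'u\mu.$$
Differentiating and using $4\psi'-\psi(\log(EI/\rho))'=2\chi$, we get

$$\Theta'=\chi(\lambda\rho u^2+EIu''^2)+\big[2(\psi''-\beta')u'-\beta''u\big]\mu+\rho r(\beta u-2\psi u').\tag{16}$$

Near the tip, $\psi=x$, $\chi=\sigma/\xi$ and $\beta=(\sigma+b)/\xi-a-1$. Consequently, on all of $(0,L]$,
$$\chi\ge c/\xi,\qquad\psi\le Cx,\qquad|\beta|\le C,\qquad x|\psi''|+x|\beta'|+x^2|\beta''|\le C\xi^{-2}.$$

At the joint, $\Theta(L)=\psi(L)\mu(L)^2/EI(L)$. To treat the tip, note that $e=EI(u''^2+x^{-2}u'^2+x^{-4}u^2)$ is integrable by (10). Also $|\mu'|\le C\sqrt{x\rho}\,\|Au\|$ by (8). Hence $|\Theta|\le C_{u,\lambda}(xe+\sqrt{xe})$, which tends to zero along some sequence $x\to0$.

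*Step 3: absorbing the remainder.* Let
$$I_0=\int_0^L\frac{\lambda\rho u^2+EIu''^2}{\xi},\qquad I_1=\int_0^L\frac{EI}{\xi^3}\Big(\frac{u'^2}{x^2}+\frac{u^2}{x^4}\Big).$$
The middle term of (16) has integral at most $C\sqrt{I_0I_1}$ in absolute value. By (10) with $s=-1$, the interval $(0,\delta)$ contributes at most $C\xi(\delta)^{-2}I_0$ to $I_1$. The interval $(\delta,L)$ contributes at most $C_\delta\lambda^{-1/2}I_0$, by the interpolation inequality
$$\int_\delta^L(u^2+u'^2)\le C_\delta\lambda^{-1/2}\int_\delta^L(\lambda u^2+u''^2).$$
Choose $\delta$ small and then $\lambda$ large. Integrating (16) and using (11) for its last term, we obtain
$$I_0\le C\mu(L)^2+C\sqrt\lambda\,\|r\|.$$

On the other hand, (11) and $2\sigma>1$ give $1\le\int\rho u^2\xi^{-1}\int\rho u^2\xi\le CI_0$. Together with (15), this shows that for all large $\lambda$,

$$c\le\mu'(L)^2+\|r\|^2+\sqrt\lambda\,\|r\|.\tag{17}$$

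Take $u=\phi_n$ and $\lambda=\omega_n^2$. Then $r=0$ and $\mu'(L)=\omega_n^2\Gamma_n$, which gives the first estimate for large $n$. Next take $\lambda=\omega_{n+1}^2$ and a unit vector $u\in\operatorname{span}\{\phi_n,\phi_{n+1}\}$ with $\mu'(L)=0$. Then $\omega_{n+1}^2-\omega_n^2\ge\|r\|\ge c/\omega_{n+1}$, which gives the second. Proposition 2.2 covers the finitely many remaining $n$. ∎

## IV. Motion planning

We begin with two facts about entire functions. Fix $0<\theta<\theta'<1$ and $K\ge1$. Let $\nu$ be nondecreasing and $K$-Lipschitz on $[0,\infty)$, with $\nu(0)=0$. Let $(t_j)$ be positive numbers whose counting function $\tilde N$ satisfies $|\tilde N(t)-\nu(t)|\le Kt^\theta$ for $t>0$. Define
$$\Pi(z)=\prod_j\Big(1-\frac{z^2}{t_j^2}\Big),\qquad U_\nu(z)=\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,d\nu(t).$$
If $\nu(t)=Dt$, then $U_\nu(z)=\pi D|\operatorname{Im}z|$. In general, integration by parts gives, for $|\operatorname{Im}z|\ge1$,

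$$\big|\log|\Pi(z)|-U_\nu(z)\big|\le\int_0^\infty\frac{2K|z|^2t^{\theta-1}}{|z^2-t^2|}\,dt\le C|z|^\theta\log(2+|z|),\tag{18}$$

where $C$ depends only on $K$ and $\theta$.

Second, for each $\eta>0$ there is an even entire function $B$, real on $\mathbb R$, with

$$B(0)=1,\qquad|B(z)|\le C\exp\big(\eta|\operatorname{Im}z|-|z|^{\theta'}\big).\tag{19}$$

One can take the Fourier transform of an even bump function of integral one, supported in $[-\eta,\eta]$, of Gevrey order in $(1,1/\theta')$.

**Proposition 4.1.** Let $\nu,K,\theta$ be as above. Suppose that $U_\nu(z)\le\log Q+\tau|\operatorname{Im}z|$ on $\mathbb C$ and that

$$N(t')-N(t)\le\nu(t')-\nu(t)+K(t')^\theta\qquad(0\le t<t').\tag{20}$$

Then for each $T>2\tau$ there is a smooth unit transfer with $\|f\|_{C^k[0,T]}\le C_kQ$ for all $k$, where $C_k$ depends only on $k,K,\theta,\tau,T$. Moreover, any two states in $Z_0$ can be joined in time $T$ by a smooth input.

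*Proof.* Add to the frequencies the points with counting function $\lfloor\sup_{s\le t}(\nu(s)-N(s))\rfloor$. By (20), the enlarged sequence $(t_j)$ satisfies
$$-\min\{1,Kt\}\le\tilde N(t)-\nu(t)\le Kt^\theta,$$
so (18) applies. Since $\Pi$ has real zeros, $|\Pi(z)|\le|\Pi(\operatorname{Re}z+i)|$ for $|\operatorname{Im}z|\le1$.

Choose $\eta<T/2-\tau$ and put $F=\Pi B$. Then
$$|F(z)|\le CQ\exp\big((\tau+\eta)|\operatorname{Im}z|-|z|^{\theta'}/2\big).$$
By the Paley-Wiener theorem, $F$ has the form (9) with $\dot f$ real, smooth and supported in $(0,T)$. Taking $f(0)=0$ gives a unit transfer by Proposition 2.2. Fourier inversion gives the bounds.

Let $j$ be the order of the zero of $F$ at $\omega_n$, and put $F_n(z)=zF(z)/(z-\omega_n)^j$. For $d\in\mathbb C$, the function $dF_n(z)+\overline{dF_n(-\bar z)}$ corresponds to a real smooth input with $f(0)=f(T)=0$. It excites only the $n$th mode, and $\zeta_n(T)$ takes any value as $d$ varies. So all of $Z_0$ is reachable from zero. Constant inputs preserve $Z_0$, and linearity gives the last claim. ∎

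**Proposition 4.2.** Suppose that (14) holds and that a subsequence $(t_j)$ of the frequencies has counting function $Dt+O(t^\theta)$, with $D>0$. For each $T<2\pi D$ there is a $c>0$ such that every solution with zero initial state satisfies $\mathcal E(T)\ge cf(T)^2$.

*Proof.* An interval $[t,t+1]$ contains $O((1+t)^\theta)$ of the $t_j$. For $|\operatorname{Im}z|\le1$,
$$|\Pi(\operatorname{Re}z+i)|^2\le|\Pi(z)|^2\prod_{t=\pm t_j}\big(1+|z-t|^{-2}\big).$$
Suppose that $|z|$ is large and $z$ is at distance at least $c|z|^{-2}$ from the zeros. Then the logarithm of the last product is $O(|z|^\theta\log|z|)$. With (18), we obtain for all such $z$, whatever their imaginary part,

$$|\Pi(z)|\ge\exp\big(\pi D|\operatorname{Im}z|-C|z|^\theta\log|z|\big).\tag{21}$$

By (14), this holds for large $j$ on the circles $|z|=(t_j+t_{j+1})/2$, and on the circles $|z-t_j|=ct_j^{-2}$ with $c$ small. Integrating $1/\Pi$ over the latter gives $1/|\Pi'(t_j)|\le\exp(Ct_j^\theta\log t_j)$.

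Choose $\eta<\pi D-T/2$ in (19). Since $|F(z)|\le\|\dot f\|_{L^1}e^{T|\operatorname{Im}z|/2}$, the function $FB/\Pi$ tends to zero uniformly on the large circles. The residue theorem for $FB/(z\Pi)$ then gives
$$|f(T)|=|F(0)|=\Big|\sum_{t=\pm t_j}\frac{F(t)B(t)}{t\,\Pi'(t)}\Big|\le C\sum_j|F(t_j)|e^{-t_j^{\theta'}/2},$$
with $C$ independent of $f$. By (9) and (14), $|F(t_j)|\le Ct_j\sqrt{\mathcal E(T)}$. The claim follows. ∎

We can now state the first main result.

**Theorem 4.3.** Let $\rho,EI\in C[0,L]$ be positive on $(0,L]$, and let (4) hold.

(a) If $m+J>0$, then for every $T>0$ any two states in $Z_0$ can be joined in time $T$ by a smooth input. In particular, the beam is approximately controllable in time $T$.

(b) Let the beam be tapered and let $T_*$ be as in (6). If $T>T_*$, the conclusions of (a) hold. If $0<T<T_*$, there is a $c_T>0$ such that every solution with zero initial state satisfies
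$$\mathcal E(T)\ge c_Tf(T)^2.$$
In that case no nonzero steady-state lies in the closure of the set of states reachable from zero in time $T$.

*Proof.* Part (a) follows from Propositions 3.1 and 4.1 with $\nu=0$.

Let $\sigma>1$ and put $\sigma'=\min\{\sigma,3/2\}$. The rigidity is at least a constant times that of a tapered beam with the same density and exponent $\sigma'$. By min-max and (13), $N(\omega)\le C\omega^{1/\sigma'}$. So Proposition 4.1 again applies with $\nu=0$.

Let $\sigma=1$. By (13), $N(\omega)=D\omega+O(\omega^{3/4})$, where Gauss's integral for the arithmetic-geometric mean gives
$$2\pi D=\int_{\mathbb R}\frac{dk}{P(k)}=\frac{\pi}{\gamma\operatorname{agm}(\alpha,\alpha+1)}=T_*.$$
For $T>T_*$, apply Proposition 4.1 with $\nu(t)=Dt$. For $T<T_*$, apply Propositions 3.3 and 4.2.

Let $\sigma<1$. Inverting (13) gives $\omega_n=c_0n^\sigma+O(n^{3\sigma/4})$ for some $c_0>0$. Given any $D>0$, the indices $n_j=\lceil(j/(c_0D))^{1/\sigma}\rceil$ are distinct for large $j$, and $\omega_{n_j}=j/D+O(j^{3/4})$. So Proposition 4.2 applies for every $T$. ∎

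The time $T_*$ also governs beams covered by [7]. Let $\mathcal C_\varepsilon(T)$ be the infimum of $\int_0^T|\dot f|$, the distance travelled by the joint, over all unit transfers of $\Sigma_\varepsilon$ in time $T$.

**Theorem 4.4.** Consider a tapered beam with $\sigma=1$, and its truncations $\Sigma_\varepsilon$ with tip-masses satisfying (12).

(a) If $T>T_*$, there are unit transfers of $\Sigma_\varepsilon$ that are bounded in each $C^k[0,T]$ uniformly in $\varepsilon$. In particular, $\mathcal C_\varepsilon(T)$ is bounded.

(b) If $0<T<T_*$, let $R>P(0)$ be the unique solution of

$$T=\frac2\pi\int_{\mathbb R}\arcsin\Big(\min\Big\{1,\frac{P(k)}R\Big\}\Big)\frac{dk}{P(k)}.\tag{22}$$

Then

$$\lim_{\varepsilon\to0}\frac{\log\mathcal C_\varepsilon(T)}{\log(1/\varepsilon)}=\kappa(T):=\frac1\pi\int_{\{P(k)<R\}}\operatorname{arcosh}\frac R{P(k)}\,dk>0.\tag{23}$$

*Proof.* Put $\Xi=\xi(\varepsilon)$, $D=T_*/(2\pi)$ and
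$$q(t)=\frac1{2\pi}\int_{\{P(k)>|t|\}}\frac{dk}{P(k)}.$$
This function is even, Hölder continuous and nonincreasing in $|t|$. It equals $D$ for $|t|\le P(0)$ and is smooth for $|t|>P(0)$. By (13), uniformly in $\varepsilon$,

$$N_\varepsilon(t)=\int_0^tq(s/\Xi)\,ds+O(t^{3/4}).\tag{24}$$

Since $q\le D$, Proposition 4.1 with $\nu(t)=Dt$ proves (a).

For (b), the right side of (22) decreases continuously and strictly from $T_*$ to $0$ on $R\ge P(0)$. So $R$ is well defined and $\kappa$ is continuous on $(0,T_*)$. Write $\tau=T/2$ and $\kappa=\kappa(T)$. For $0<y\le R$,
$$\int_0^y\operatorname{arcosh}(R/t)\,dt=y\operatorname{arcosh}(R/y)+R\arcsin(y/R).$$
This and Fubini's theorem give

$$\tau=\int_{-R}^R\frac{q(t)\,dt}{\sqrt{R^2-t^2}},\qquad\kappa=\int_{-R}^Rq(t)\operatorname{arcosh}\frac R{|t|}\,dt-\tau R.\tag{25}$$

Let $\Omega_R=\mathbb C\setminus\{t\in\mathbb R:|t|\ge R\}$. Its Green function with pole at $0$ equals $\operatorname{arcosh}(R/|t|)$ on $(-R,R)$. The function $v_R(z)=\operatorname{Re}\sqrt{R^2-z^2}$ is harmonic in $\Omega_R$, vanishes on the slits, and satisfies $0\le v_R(z)-|\operatorname{Im}z|\le R$.

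*Lower bound.* For a unit transfer, the function $\log|F|-\tau v_{R\Xi}-\log\|\dot f\|_{L^1}$ is subharmonic and nonpositive in $\Omega_{R\Xi}$. Moreover $F(0)=1$, and $F$ vanishes at $\pm\omega_n$ for every frequency $\omega_n$ of $\Sigma_\varepsilon$. The Poisson-Jensen inequality at $0$ gives

$$\log\|\dot f\|_{L^1}\ge2\sum_{\omega_n<R\Xi}\operatorname{arcosh}\frac{R\Xi}{\omega_n}-\tau R\Xi.\tag{26}$$

Integrating by parts and using (24) and (25), we find that the right side is $\kappa\Xi+O(\Xi^{3/4})$.

*Upper bound.* For $\operatorname{Im}z>0$, with the branch $\sqrt{z^2-R^2}\sim z$, define
$$\Psi(z)=\frac{z\sqrt{z^2-R^2}}\pi\int_{-R}^R\frac{q(t)\,dt}{(z^2-t^2)\sqrt{R^2-t^2}}.$$
Replacing $q$ by a constant in this formula returns that constant. The function $(q(t)-q(R))/\sqrt{R^2-t^2}$ is even and Hölder continuous, and it vanishes at $\pm R$. By the Plemelj formulas, $\Psi$ therefore extends continuously to the real axis. By (25), $\Psi(z)=\tau/\pi+O(|z|^{-2})$ at infinity. For $0<x<R$,
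$$\Psi(x)=q(x)+\frac{ix\sqrt{R^2-x^2}}\pi\int_{-R}^R\frac{q(t)-q(x)}{x^2-t^2}\,\frac{dt}{\sqrt{R^2-t^2}},$$
and the imaginary part is nonnegative because $q$ is nonincreasing in $|t|$. For $x>R$, $\Psi(x)$ is real and is a weighted average of $q$ over $[-R,R]$.

Set $\nu(t)=\int_0^t\operatorname{Re}\Psi$. We have shown that $q\le\nu'\le D$ on $[0,\infty)$, with $\nu'=q$ on $[0,R]$. The function $\Psi$ is bounded, and it is real on the imaginary axis. The Schwarz formula thus gives
$$\int_0^\infty\frac{2z\,d\nu(t)}{z^2-t^2}=-i\pi\Psi(z),\qquad\text{and so}\qquad U_\nu(z)=\pi\operatorname{Im}\int_0^z\Psi.$$
Hence $U_\nu$ is even on $\mathbb R$, nondecreasing on $[0,R]$, and equal to a constant $\kappa'$ on $[R,\infty)$. Since $U_\nu(z)-\tau|\operatorname{Im}z|$ is bounded, the maximum principle in each half-plane gives
$$U_\nu(z)\le\kappa'+\tau|\operatorname{Im}z|.$$

The function $U_\nu-\tau v_R-\kappa'$ is bounded in $\Omega_R$, vanishes on the slits, and has Riesz measure $q(t)\,dt$ on $(-R,R)$. The Poisson-Jensen formula at $0$, together with (25), shows that $\kappa'=\kappa$.

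Finally, apply Proposition 4.1 to the function $t\mapsto\Xi\nu(t/\Xi)$. It is $D$-Lipschitz, and (20) holds uniformly in $\varepsilon$ by (24). Its potential is $\Xi U_\nu(z/\Xi)\le\kappa\Xi+\tau|\operatorname{Im}z|$. Therefore, for every $T'>T$,
$$\mathcal C_\varepsilon(T')\le C_{T,T'}\,e^{\kappa(T)\Xi}.$$
For fixed $T'<T_*$, let $\varepsilon\to0$ and then $T\uparrow T'$. Since $\kappa$ is continuous and $\Xi\sim\log(1/\varepsilon)$, this gives the upper bound in (23). ∎

**Remark 4.5.** The rest-to-rest inputs of [7] have the form $f=\sum_ls_lp^{(l)}$, where $\dot p$ has compact support. The symbol $S(z)=\sum_ls_lz^l$ is entire, with $S(0)=1$ and $S(\pm i\omega_n)=0$. For a tapered beam with $\sigma\le1$, no such $S$ and nonconstant smooth $p$ satisfy $\sum_l|s_l|\sup|p^{(l)}|<\infty$, however large $T$ is.

Indeed, this bound implies $|\widehat{\dot p}(\omega)|\sum_l|s_l||\omega|^l\le C(1+|\omega|)$. Since $N(\omega)\ge c\omega$ for large $\omega$, Jensen's formula gives $\sum_l|s_l||\omega|^l\ge e^{c|\omega|}$ for large $|\omega|$. So $\widehat{\dot p}$ decays exponentially. Then $\dot p$ is analytic and compactly supported, hence zero. Thus for $\sigma=1$ and $T>T_*$ the transfer exists, but a series of this kind cannot produce it. □

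## V. An example

The experimental beam in [7] has $L=0.5$ m and $EI/\rho=2.7\ \mathrm{m^4/s^2}$. Take a beam of the same material, length and thickness at the joint, with constant width and no tip-mass. Let its thickness be proportional to
$$(x/L)^2\big(1+\log(L/x)\big).$$
Then (5) holds with $a=2$, $b=\sigma=1$, $L_0=eL$ and $\gamma=\sqrt{2.7}/0.25\ \mathrm{s^{-1}}$. Since $\operatorname{agm}(3,5)\approx3.936$, Theorem 4.3 gives $T_*\approx0.243$ s.

The inequality (26) is valid for any $R>0$. Taking $R=P(0)$ in it gives the simple bound
$$\kappa(T)\ge\tfrac12P(0)(T_*-T),$$
which here is at least $2.99\,(1-T/T_*)$. At $T=T_*/2$, for instance, every unit transfer of $\Sigma_\varepsilon$ moves the joint through a distance of at least $(L/\varepsilon)^{1.49}$ once $\varepsilon$ is small enough.

For $\sigma=1$, the time $T_*$ depends only on $a$ and $\gamma$. Any value of $T_*$ in $(0,\infty)$ can therefore be obtained by reshaping an arbitrarily short piece at the free end of a smooth beam without a tip-mass. If $a>4$, the new coefficients still belong to $C^4[0,L]$.
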